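# IS HOEFFDING'S INEQUALITY ENOUGH FOR LEARNING WHEN TO LAUNCH INFERENCE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A controller that executes action chunks under latency must decide when to request the next chunk. Anonymous (2027) learn this decision by fitted Q-iteration and bound the resulting loss by an expert term, an imitation term, and an estimation term. Like the standard root-$n$ analyses of fitted Q-iteration, their proof first establishes a fast rate for the population squared loss. We show that this step can be removed. We bound the regression error on the sample and transfer only its absolute value to the population. Hoeffding's inequality handles both tasks, so no variance calculation, Bernstein inequality, or excess-risk identity is needed. The result is a short, self-contained proof of the full theorem under its original assumptions, with the explicit constant $c=6$. The proof also replaces the sample count of the rarer meta action by the total count at each stage.

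## 1 INTRODUCTION

An action generator returns several future actions per call, and each call takes time. Anonymous (2027), henceforth the *source paper*, model the choice between waiting and launching a call as a semi-Markov decision process (SMDP). Their Theorem 1 bounds the sub-optimality of the launch policy learned by fitted Q-iteration (FQI).

The main difficulty in that theorem is statistical. The critic classes may be infinite and misspecified, and each regression target is learned from the same trajectories on which it is then fitted. The error must nevertheless be linear in the misspecification and, at a fixed covering radius, decay as $n^{-1/2}$.

The usual solution proves an $n^{-1}$ rate for the population squared error and takes a square root. This requires concentration that adapts to the size of the error. Yet the theorem measures distribution shift through *absolute* Bellman residuals, and no population squared error appears in its statement. This suggests a question:

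*Can the theorem be proved without estimating a population squared loss?*

It can. We make two contributions.

- We prove a mean absolute error bound for least squares with a data-dependent target (Section 4). The proof applies Hoeffding's inequality twice and expands one square.
- We deduce the full sub-optimality theorem, with explicit constants and a better dependence on the sample counts (Section 5). Hoeffding's inequality is the only cited result used in the proof.

## 2 RELATED WORK

**Finite-sample analysis of FQI.** Munos & Szepesvári (2008) use uniform convergence of the training loss, which gives an $n^{-1/4}$ rate for least squares. Their faster $L^1$ result concerns a different algorithm, which minimizes absolute loss using a generative model. The simplest root-$n$ analysis we know that permits both data reuse and misspecification is that of Chen & Jiang (2019). It treats finite classes by applying Bernstein's inequality to differences of squared losses, and the source paper uses the same method with covers. Duan et al. (2021) use localized Rademacher complexities, and Haußmann et al. (2026) localize over a finite cover for adaptive data. These root-$n$ analyses all control a population $L^2$ error. From Chen & Jiang we borrow the device of assigning one comparator to each candidate target.

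**Least squares on the sample.** Our in-sample step is the classical basic inequality for fixed-design regression (van de Geer, 2000; Wainwright, 2019, Chapter 13). Schmidt-Hieber (2020) and, for FQI with fresh samples, Fan et al. (2020) combine it with a comparison of empirical and population squared norms, using a ghost sample and Bernstein's inequality. These proofs are the closest to ours in structure. We replace their norm comparison by the single line (3) below. The ingredients are classical, but we know of no earlier analysis of least-squares FQI that combines them this way.

**From local errors to policy value.** We claim no novelty for the two control arguments. Switching policies one time step at a time is standard in imitation learning (Ross et al., 2011). The telescoping bound for a greedy policy is that of Xie & Jiang (2020, Theorem 2), with a finite-horizon form in Duan et al. (2021). The source paper proves both comparisons by recursion, and we follow its choice of intermediate policies.

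## 3 ACTION GENERATION AND META CONTROL

We recall the parts of the model that the theorem uses. All functions and selections are taken to be measurable.

**Interaction protocol.** An episode has $H$ physical steps and starts at a meta state $x_1$ with no call pending. The meta state $x_h$ contains the physical state $s_h$, the action buffer $B_h$, and the inference status. When no call is pending, a meta policy chooses $u$ from a nonempty feasible set $\mathcal U_h(x_h)\subseteq\{\mathsf{wait},\mathsf{launch}\}$.

A launch draws a chunk from the generator $\pi_h(\cdot\mid s_h,B_h)$, and the chunk enters the buffer after a random delay. There is at most one launch per step, and the generator affects the system only through these draws. The dynamics, delay law, buffer rule, and feasible sets are fixed. We write $J(\pi,\sigma)$ for the expected total reward of generator $\pi$ with meta policy $\sigma$.

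**Decision stages.** Fix the deployed generator $\pi_{\rm chunk}$. Decisions occur at random times $1=h_1<\dots<h_K\le H$, and we set $h_{K+1}=H+1$. Define

$$w_k=(h_k,x_{h_k}),\qquad X_k=(w_k,u_k),\qquad R_k=\sum_{h=h_k}^{h_{k+1}-1}r_h(s_h,a_h).$$

Given the history through the $k$-th decision, the law of $(R_k,w_{k+1})$ depends only on $X_k$. The Bellman operator is

$$(\mathcal T_kV)(X)=\mathbb E[R_k+V(w_{k+1})\mid X_k=X].$$

Critics and continuation values vanish at time $H+1$.

## 4 WHY THE ABSOLUTE ERROR MATTERS

Write $\langle a,b\rangle_n=\frac1n\sum_{i=1}^n a_ib_i$ and $\|a\|_n^2=\langle a,a\rangle_n$. In this notation a function stands for its vector of sample values.

We use Hoeffding's inequality (Hoeffding, 1963, Theorem 2) in the following form. If $U_1,\dots,U_n\in[0,H]$ are independent, $a\in\mathbb R^n$ is fixed, and $t>0$, then

$$\mathbb P\big(\langle a,U-\mathbb EU\rangle_n>t\|a\|_n\big)\le e^{-2nt^2/H^2}.\tag{1}$$

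### 4.1 Two Routes from the Sample to the Population

Let $X_1,\dots,X_n$ be i.i.d. with law $\mu$, and fix a function $d$ with $|d|\le H$. Take $a=(-1,\dots,-1)$ in (1), with $U_i=d(X_i)^2/H$ or $U_i=|d(X_i)|$. Each of the following lines then holds with probability at least $1-e^{-2nt^2/H^2}$:

$$\mathbb E_\mu|d|\le(\mathbb E_\mu d^2)^{1/2}\le\big(\|d\|_n^2+Ht\big)^{1/2},\tag{2}$$

$$\mathbb E_\mu|d|\le\frac1n\sum_{i=1}^n|d(X_i)|+t\le\|d\|_n+t.\tag{3}$$

The relevant $t$ has order $Hn^{-1/2}$. Route (2) therefore costs $Hn^{-1/4}$, which is the loss that Bernstein's inequality is normally used to repair. Route (3) applies Cauchy–Schwarz on the sample and already has the right order.

### 4.2 Least Squares with a Data-Dependent Target

Let $Z_1,\dots,Z_n$ be i.i.d. copies of $Z$, and let the input $X$ be a function of $Z$ with law $\mu$. Let $\mathfrak F$ be a fixed class of $[0,H]$-valued functions of $X$, and $\mathcal Y$ a fixed class of $[0,H]$-valued functions of $Z$. For $Y\in\mathcal Y$, put $m_Y(X)=\mathbb E[Y(Z)\mid X]$. A cover of a class is *proper* if it is a subset of that class.

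**Proposition 1** (Absolute error of least squares)**.** *Let $0<\zeta\le H$ and $t>0$. Suppose that $\mathfrak F$ and $\mathcal Y$ each have a proper sup-norm $\zeta$-cover of size at most $M$. Suppose also that for each $Y\in\mathcal Y$ some $g\in\mathfrak F$ satisfies $\|g-m_Y\|_\infty\le\epsilon$. Then, with probability at least $1-2M^2e^{-2nt^2/H^2}$,*

$$\mathbb E_\mu|\widehat f-m_{\widehat Y}|\le3\epsilon+3t+4\sqrt{H\zeta}$$

*simultaneously for all $\widehat Y\in\mathcal Y$ and all $\widehat f\in\operatorname{argmin}_{f\in\mathfrak F}\|f-\widehat Y\|_n$.*

Appendix A gives the proof. Because the conclusion holds for all targets at once, $\widehat Y$ may depend on the data in any way.

## 5 THE LEARNED META-CONTROL POLICY

### 5.1 Fitted Q-Iteration as One Regression per Stage

The data are $N$ i.i.d. episodes generated by $\pi_{\rm chunk}$ and a behavior policy $\pi^{\rm b}_{\rm meta}$. Let $I_k$ be the set of episodes that reach stage $k$, and let $n_k=|I_k|$. Of these episodes, $n_{k,u}$ take action $u$ at that stage.

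Given fixed critic classes $\mathcal F_k^u$, define

$$\mathfrak F_k=\{F:F(\cdot,u)\in\mathcal F_k^u\text{ for both }u\},\qquad V_F(h,x)=\max_{u\in\mathcal U_h(x)}F(h,x,u).$$

Set $\mathfrak F_{H+1}=\{0\}$ and $\widehat Q_{H+1}=0$, and write $\widehat V_k=V_{\widehat Q_k}$. For $k=H,\dots,1$, Algorithm 1 of the source paper fits one critic per action by least squares. Since $\mathfrak F_k$ is a product class, this is the same as choosing

$$\widehat Q_k\in\operatorname*{argmin}_{F\in\mathfrak F_k}\sum_{i\in I_k}\big(F(X_{i,k})-R_{i,k}-\widehat V_{k+1}(w_{i,k+1})\big)^2.\tag{4}$$

The output $\widehat\pi_{\rm meta}$ is greedy for $\widehat Q_k$ at stage $k$.

### 5.2 Sub-optimality Analysis

Let $(\pi^\star_{\rm chunk},\pi^\star_{\rm meta})$ maximize $J$, and let $\pi^\dagger_{\rm meta}$ maximize $J(\pi_{\rm chunk},\cdot)$. Let $\pi^{\rm exp}_{\rm chunk}$ be any fixed expert generator. The quantity to bound is

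$$\mathtt{SubOpt}=J(\pi^\star_{\rm chunk},\pi^\star_{\rm meta})-J(\pi_{\rm chunk},\widehat\pi_{\rm meta}).$$

With $\mathsf d_{\rm TV}(P,Q)=\sup_A|P(A)-Q(A)|$, define for two generators

$$D(\pi,\pi')=H\sum_{h=1}^H\mathbb E^{\pi,\pi^\star_{\rm meta}}\Big[\mathsf d_{\rm TV}\big(\pi_h(\cdot\mid s_h,B_h),\pi'_h(\cdot\mid s_h,B_h)\big)\Big].$$

The remaining quantities are those of the source paper: the completeness error $\epsilon$, the covering bound $\mathcal N_k(\zeta)$, and the distribution-shift factor $\kappa_k$. Appendix B.1 defines them and states the two assumptions. For $\delta\in(0,1)$, put

$$\eta_k(n)=\inf_{0<\zeta\le H}\left(H^2\,\frac{\log\mathcal N_k(\zeta)+\log(4H/\delta)}{n}+H\zeta\right)^{1/2}.$$

The three terms in the source theorem are then

$$\mathcal B_{\rm exp}=D(\pi^\star_{\rm chunk},\pi^{\rm exp}_{\rm chunk}),\qquad\mathcal B_{\rm imit}=D(\pi^{\rm exp}_{\rm chunk},\pi_{\rm chunk}),$$

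$$\mathcal B_{\rm est}=\sum_{k=1}^H\kappa_k\Big[\epsilon+\eta_k\big(\min_u n_{k,u}\big)\Big].$$

**Theorem 1** (Sub-optimality with explicit constants)**.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, if all $n_k$ are positive then*

$$\mathtt{SubOpt}\le\mathcal B_{\rm exp}+\mathcal B_{\rm imit}+\sum_{k=1}^H\kappa_k\big[3\epsilon+6\eta_k(n_k)\big].$$

*In particular, on the same event, if all $n_{k,u}$ are positive then*

$$\mathtt{SubOpt}\le6\,(\mathcal B_{\rm exp}+\mathcal B_{\rm imit}+\mathcal B_{\rm est}).$$

Appendix B.2 gives the proof. The second inequality is Theorem 1 of the source paper with $c=6$. The first also shows that a rarely sampled action affects the bound only through $\kappa_k$.

## 6 COMPARISON WITH EARLIER PROOFS

Table 1 compares our statistical argument with the source proof and with the finite-class proof of Chen & Jiang (2019).

*Table 1: Steps used to obtain a root-$n$ Bellman residual bound.*

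| Step | Source paper | Chen & Jiang | This paper |
|---|---|---|---|
| Tail inequality | Bernstein | Bernstein | Hoeffding |
| Variance bound for loss differences | Needed | Needed | None |
| Population excess-risk identity | Needed | Needed | None |
| Union bound over | Fit, comparator, target | Fit, target | Fit, target |
| Infinite classes | Extend a variance-sensitive deviation bound beyond the cover | Not treated | Round the fit and the target |

The saving is not hidden in a citation, since (1) uses only the ranges of the variables. Two smaller steps of the source proof also disappear. Equation (4) removes the separate analysis and recombination of the two actions. Choosing one nearly optimal radius removes the limiting argument over $\zeta$.

We do not recover the source paper's intermediate population $L^2$ estimate. The theorem neither states nor needs it, although a variant with an $L^2$ distribution-shift coefficient would.

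## 7 CONCLUSION

The launch-timing guarantee depends on Bellman residuals only through their mean absolute values. Squared errors can therefore stay on the sample, where least squares controls them directly. Hoeffding's inequality and two telescoping sums then prove the full theorem.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been checked by a proof assistant.

## A PROOF FOR SECTION 4

*Proof of Proposition 1.* Before drawing the sample, fix the two covers. For each $Y$ in the cover of $\mathcal Y$, also fix $g_Y\in\mathfrak F$ with $\|g_Y-m_Y\|_\infty\le\epsilon$.

**Concentration.** For each pair $(f,Y)$ of cover elements, put $d=f-g_Y$ and consider the inequalities

$$\mathbb E_\mu|d|\le\|d\|_n+t,\qquad\langle d,Y-m_Y\rangle_n\le t\|d\|_n.\tag{5}$$

Each fails with probability at most $e^{-2nt^2/H^2}$. The first is (3). For the second, condition on $X_1,\dots,X_n$ and apply (1) with $a_i=d(X_i)$ and $U_i=Y(Z_i)$. There are at most $M^2$ pairs, so (5) holds for all of them with the stated probability. The rest of the proof is deterministic on this event.

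**Error on the sample.** Given $(\widehat f,\widehat Y)$, choose cover elements $f$ and $Y$ within $\zeta$ of them. Write $g=g_Y$ and $d=f-g$.

For fixed $q\in[0,H]$, the map $(p,y)\mapsto(p-y)^2-(q-y)^2$ has partial derivatives $2(p-y)$ and $2(q-p)$. It is therefore $2H$-Lipschitz in each argument on $[0,H]^2$. Hence

$$\begin{aligned}
\|d\|_n^2-2\langle d,Y-g\rangle_n&=\|f-Y\|_n^2-\|g-Y\|_n^2\\
&\le\|\widehat f-\widehat Y\|_n^2-\|g-\widehat Y\|_n^2+4H\zeta\;\le\;4H\zeta,
\end{aligned}$$

where the last step holds because $\widehat f$ is a minimizer and $g\in\mathfrak F$. By (5) and Cauchy–Schwarz,

$$\langle d,Y-g\rangle_n=\langle d,Y-m_Y\rangle_n+\langle d,m_Y-g\rangle_n\le(t+\epsilon)\|d\|_n.$$

Thus $\|d\|_n^2\le2(t+\epsilon)\|d\|_n+4H\zeta$, which gives $\|d\|_n\le2(t+\epsilon)+2\sqrt{H\zeta}$.

**Error in the population.** Decompose

$$\widehat f-m_{\widehat Y}=(\widehat f-f)+d+(g-m_Y)+(m_Y-m_{\widehat Y}).$$

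The first and last terms are at most $\zeta$ in absolute value, and the third is at most $\epsilon$. The first inequality in (5) and $\zeta\le\sqrt{H\zeta}$ now give

$$\mathbb E_\mu|\widehat f-m_{\widehat Y}|\le\|d\|_n+t+\epsilon+2\zeta\le3\epsilon+3t+4\sqrt{H\zeta}.\qquad\square$$

## B PROOFS AND DETAILS FOR SECTION 5

### B.1 Assumptions and Complexity Measures

These assumptions and definitions are those of the source paper. Call a function $V$ *admissible* if $0\le V(h,x)\le H-h+1$ for all $h\le H+1$ and all $x$.

**Assumption 1** (Bounded reward)**.** *Rewards lie in $[0,1]$, and every member of every $\mathcal F_k^u$ is admissible.*

**Assumption 2** (Bellman completeness)**.** *For each $k$, $u$, and admissible $V$, some $f\in\mathcal F_k^u$ satisfies $\|f-(\mathcal T_kV)(\cdot,u)\|_\infty\le\epsilon$.*

**Covering numbers.** For both actions $u$ and for $j\in\{k,k+1\}$ with $j\le H$, the class $\mathcal F_j^u$ has a proper sup-norm $\zeta$-cover of size at most $\mathcal N_k(\zeta)$.

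**Distribution shift.** Let $\rho_k^\dagger$, $\widehat\rho_k$, and $\rho_k^{\rm b}$ be the visitation measures of $X_k$ under $\pi^\dagger_{\rm meta}$, $\widehat\pi_{\rm meta}$, and $\pi^{\rm b}_{\rm meta}$. Define

$$C_k(\rho,\rho')=\sup_{F\in\mathfrak F_k,\;0\le V\le H}\frac{\int|F-\mathcal T_kV|\,d\rho}{\int|F-\mathcal T_kV|\,d\rho'},\qquad\kappa_k=C_k(\rho_k^\dagger,\rho_k^{\rm b})+C_k(\widehat\rho_k,\rho_k^{\rm b}).$$

Here $0/0=0$, and the theorem is vacuous if some $\kappa_k$ is infinite.

An episode may end before stage $k$. The visitation measure $\rho_k^\sigma$ of a policy $\sigma$ can therefore be read either as $\mathbb P^\sigma(K\ge k,\,X_k\in\cdot)$ or as its normalization. Our proof covers both readings, because it uses only

$$\mathbb P^\sigma(K\ge k,\,X_k\in\cdot)\le\rho_k^\sigma,\qquad\rho_k^{\rm b}\le\mu_k:=\mathbb P^{\pi^{\rm b}_{\rm meta}}(X_k\in\cdot\mid K\ge k).\tag{6}$$

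### B.2 Proof of Theorem 1

*Proof.* Let $e_k=\mathcal T_k\widehat V_{k+1}-\widehat Q_k$ be the Bellman residual at stage $k$.

• **Changing the generator.** Fix generators $\pi,\pi'$ and use the meta policy $\pi^\star_{\rm meta}$. For $0\le h\le H$, let $J_h$ be the value when launches up to time $h$ use $\pi$ and later launches use $\pi'$.

The processes defining $J_h$ and $J_{h-1}$ differ only in the chunk drawn at time $h$, if there is one. In both, the history before that draw has the law induced by $(\pi,\pi^\star_{\rm meta})$. Given this history and the chunk, the expected total reward is the same $[0,H]$-valued function in both. The integrals of such a function under two laws differ by at most $H\,\mathsf d_{\rm TV}$. So $J_h-J_{h-1}$ is at most the $h$-th term of $D(\pi,\pi')$, and summing over $h$ gives

$$J(\pi,\pi^\star_{\rm meta})-J(\pi',\pi^\star_{\rm meta})\le D(\pi,\pi').$$

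Apply this to $(\pi^\star_{\rm chunk},\pi^{\rm exp}_{\rm chunk})$ and to $(\pi^{\rm exp}_{\rm chunk},\pi_{\rm chunk})$. By the optimality of $\pi^\dagger_{\rm meta}$,

$$J(\pi^\star_{\rm chunk},\pi^\star_{\rm meta})\le\mathcal B_{\rm exp}+\mathcal B_{\rm imit}+J(\pi_{\rm chunk},\pi^\dagger_{\rm meta}).\tag{7}$$

• **Changing the meta policy.** Hold the data fixed and run a fresh episode under $(\pi_{\rm chunk},\sigma)$. Since $\widehat V_{K+1}(w_{K+1})=0$,

$$J(\pi_{\rm chunk},\sigma)-\widehat V_1(w_1)=\mathbb E^\sigma\sum_{k=1}^K\big[R_k+\widehat V_{k+1}(w_{k+1})-\widehat V_k(w_k)\big]\le\mathbb E^\sigma\sum_{k=1}^Ke_k(X_k).$$

For the inequality, condition the $k$-th term on the history through decision $k$ and use $\widehat V_k(w_k)\ge\widehat Q_k(X_k)$. Equality holds for the greedy policy $\widehat\pi_{\rm meta}$. Subtract that equality from the inequality for $\pi^\dagger_{\rm meta}$. By (6) and the definition of $\kappa_k$,

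$$J(\pi_{\rm chunk},\pi^\dagger_{\rm meta})-J(\pi_{\rm chunk},\widehat\pi_{\rm meta})\le\sum_{k=1}^H\int|e_k|\,d(\rho_k^\dagger+\widehat\rho_k)\le\sum_{k=1}^H\kappa_k\,\mathbb E_{\mu_k}|e_k|.\tag{8}$$

• **Bounding the residuals.** Fix $k$ and condition on $I_k$. We may assume $n=n_k>0$ and $\eta_k(n)<\infty$. Membership in $I_k$ depends only on the episode concerned. The transitions $Z_i=(X_{i,k},R_{i,k},w_{i,k+1})$, $i\in I_k$, are therefore conditionally i.i.d., with input law $\mu_k$.

We apply Proposition 1 to

$$\mathfrak F=\mathfrak F_k,\qquad\mathcal Y=\{(X,R,w')\mapsto R+V_F(w'):F\in\mathfrak F_{k+1}\}.$$

Its hypotheses hold for the following reasons.

1. Each $V_F$ is admissible and $0\le R_k\le h_{k+1}-h_k$, so the targets lie in $[0,H]$. The critics do too, by Assumption 1.
2. The conditional mean of a target is $\mathcal T_kV_F$. By Assumption 2, it is within $\epsilon$ of a member of $\mathfrak F_k$.
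3. Products of the action-wise covers are covers of $\mathfrak F_k$ and $\mathfrak F_{k+1}$. Since $\|V_F-V_{F'}\|_\infty\le\|F-F'\|_\infty$, we may take $M=\mathcal N_k(\zeta)^2$.

Write $\Lambda=\log\mathcal N_k(\zeta)+\log(4H/\delta)$. Because $\eta_k(n)>0$ and $\sqrt{34}<6$, we can choose $\zeta$, depending on the data only through $n$, such that

$$\sqrt{34}\,\big(H^2\Lambda/n+H\zeta\big)^{1/2}\le6\eta_k(n).$$

Take $t=H\sqrt{2\Lambda/n}$. The failure probability in Proposition 1 is then $2(\delta/(4H))^4\le\delta/H$. By (4), $\widehat Q_k$ is a least-squares fit to a member of $\mathcal Y$. Outside the failure event, the proposition and Cauchy–Schwarz give

$$\mathbb E_{\mu_k}|e_k|\le3\epsilon+3\sqrt2\,\sqrt{H^2\Lambda/n}+4\sqrt{H\zeta}\le3\epsilon+6\eta_k(n_k).\tag{9}$$

Average over $I_k$ and take a union bound over $k$. With probability at least $1-\delta$, (9) holds at every stage with $n_k>0$. Combining (7), (8), and (9) proves the first claim. The second follows because $\eta_k$ is nonincreasing and $n_k\ge\min_u n_{k,u}$. $\square$
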